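# Every Compact Set of Stabilizable and Detectable Discrete-Time Linear Systems Is Stabilized by a Periodic Linear Controller with One Rectifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some compact sets of discrete-time linear systems can be stabilized only by nonlinear feedback. This paper determines how much nonlinearity is needed. For any compact set of stabilizable and detectable time-invariant systems, we construct a linear periodic output-feedback controller that contains a *single* scalar rectifier $s\mapsto\max\{0,s\}$. It globally exponentially stabilizes every system in the set, with finite gain from process and measurement noise. The uncertainty costs nothing in worst-case decay rate, and for any prescribed $\tau$ the rectifier need only be used once every $\tau$ steps. We also show that, for some sets, the rectifier can be neither removed nor replaced by differentiable nonlinearities, and the linear part cannot be time-invariant. The result concerns existence: we give no useful bound on the order or period, and we prove that with a fixed number of rectifiers the overshoot can be forced to grow superpolynomially in the size of the uncertainty.

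## I. Introduction

Linear feedback tolerates only a limited amount of parametric uncertainty. For time-invariant controllers and an uncertain gain, the limit was computed by Tannenbaum [2]. Periodic controllers can do better [3], and in continuous time, where fast sampling is available, they handle large compact families of plants [4]. In discrete time this is no longer so. For some strictly causal plants, periodicity does not enlarge the gain margin at all [5]. The benefits and limits of linear controller memory are studied in [6].

Nonlinear feedback has no such limit. Switching and supervisory schemes stabilize very general families [7]–[9], and some adaptive controllers also give exponential stability with a finite noise gain [10]. Recently, Shakouri, Heidema, and van Waarde [1] proved that nonlinear dynamic state-feedback stabilizes every compact set of stabilizable discrete-time systems, at any rate that the systems allow individually. They also gave sets for which static feedback fails, and sets for which linear time-invariant feedback fails.

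These results leave open how far from linear the controller has to be. The law in [1] evaluates quadratic forms and selects one of $q$ gain matrices at every step. The number $q$ grows with the uncertainty, and it equals $108$ in the example of that paper. A natural measure of nonlinearity is the number of scalar nonlinear elements in an otherwise linear controller. Rectifiers (ReLUs) have been counted in this way for other purposes, such as approximating predictive controllers [11] and outperforming linear laws under input constraints [12].

One would expect the count to grow with the dimension of the plant and the size of the uncertainty. Sharing one element among $q$ gains delays the feedback. A delay shrinks the set of plants that each gain stabilizes, so more gains are needed, and the delay grows again. We show that this circle can be broken. Our contributions are as follows.

1. Every compact set of stabilizable and detectable systems is exponentially stabilized, with finite noise gain, by a linear periodic output-feedback controller with *one* rectifier. The rectifier may be used arbitrarily rarely (Theorem 5). The controller is globally Lipschitz, and the closed loop is input-to-state stable, a property that [1] leaves for future work.
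2. The proof rests on a result about linear feedback (Lemma 3 and Proposition 4). The candidate controllers can be chosen in groups that share one feedback loop. Within a group, each candidate adds only $n$ scalar signals per period, and these may be delayed arbitrarily *without increasing the number of candidates*.
3. We show what cannot be simplified. Among scalar functions that vanish at zero and have finite one-sided derivatives there, exactly those with a corner can replace the rectifier on bounded sets of initial states (Corollary 11). Time-invariant rectifier networks of any size can fail (Theorem 12), and a small number of rectifiers can force a large transient (Theorem 13).

Several ingredients have precedents. Using a plant to multiply signals by its own unknown parameters is an idea of Miller [4]. Placing repeated zeros at nominal poles is the principle of robust input shaping [13]. Assigning controllers to separate amplitude ranges resembles the time-varying simultaneous stabilizers of Ho-Mock-Qai [14] and the nested saturations of Teel [15]. To our knowledge, Lemma 3, Proposition 4, and Theorem 5 are new.

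Sections II and III fix the notation and state the problem. Section IV develops the linear theory, and Section V proves the main theorem. Section VI treats the limitations, Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a vector or a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its entries or coefficients. The *rectifier* is $[s]_+=\max\{0,s\}$, applied entrywise to vectors.

### B. Decay rates

Let $\alpha\in(0,1]$. A pair $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ is *$\alpha$-stabilizable* if $A+BK$ has spectral radius less than $\alpha$ for some $K$. Equivalently, $[\lambda I-A\ \ B]$ has rank $n$ whenever $|\lambda|\ge\alpha$ (see [1]). The pair $(C,A)$ is *$\alpha$-detectable* if $(A^\top,C^\top)$ is $\alpha$-stabilizable. We use two standard consequences of compactness.

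- **(F1)** A compact set of $\alpha$-stabilizable pairs consists of $\mu$-stabilizable pairs for some $\mu\in(0,\alpha)$.
- **(F2)** If all matrices $X$ in a compact set have spectral radius less than $\mu$, then $\|X^t\|\le c\mu^t$ for all $t\geq 0$, with one constant $c$.

### C. Pólya's inequality

If $Q$ is a monic real polynomial of degree $t\ge1$ and $c\ge0$, then [16]

$$
\operatorname{meas}\{a\in\mathbb R:\ |Q(a)|\le c\}\le 4\,(c/2)^{1/t}. \tag{1}
$$

This is needed only in Section VI.

## III. Problem Formulation

Consider the system

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{2}
$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, output $y\in\mathbb R^\ell$, and disturbances $w,v$. The triple $(A,B,C)$ is constant and unknown, and it lies in a known compact set $\Sigma_{\rm pk}$. We denote by $\Sigma_{\rm stab}(\alpha)$ the set of triples that are $\alpha$-stabilizable and $\alpha$-detectable. The setting of [1] is $C=I$ and $w=v=0$.

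A *periodic linear controller with $h$ rectifiers* has the form

$$
z(t+1)=F_tz(t)+G_ty(t)+H_t\,[J_tz(t)]_+,\qquad u(t)=K_tz(t), \tag{3}
$$

where $z\in\mathbb R^p$, $J_t\in\mathbb R^{h\times p}$, and the five matrices are periodic in $t$ with a common period. We write $\xi=(x,z)$ for the closed-loop state.

**Definition 1.** The set $\Sigma_{\rm pk}$ *enables robust $\alpha$-exponential stabilization with $h$ rectifiers* if there are a controller (3), $c\ge1$, and $\eta\in(0,\alpha)$ such that

$$
\|\xi(t)\|\le c\,\eta^t\|\xi(0)\|+c\sum_{j=0}^{t-1}\eta^{t-1-j}\,\|(w(j),v(j))\| \tag{4}
$$

for all systems in $\Sigma_{\rm pk}$, all initial states, all disturbances, and all $t\ge0$.

Estimate (4) gives global exponential stability and a finite $\ell^2$ and $\ell^\infty$ gain. It concerns the whole closed-loop state, whereas [1] uses stability with respect to $x$, uniformly in $z(0)$.

**Problem 1.** Characterize the compact sets that enable robust $\alpha$-exponential stabilization with finitely many rectifiers, and find the number of rectifiers needed in the worst case.

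## IV. Linear Feedback over Slow Links

In this section the state is measured, there are no disturbances, and all feedback laws are linear. We write $\sigma=(A,B)$ and $\Gamma=[B\ \ AB\ \cdots\ A^{n-1}B]$. We study laws in which all information passes through a few scalars, each of which is left idle for a while. In Section V the rectifier will process these scalars during their idle times.

**Definition 2.** A *link* of horizon $T$ and width $P$ is a feedback law

$$
u(t)=\sum_j d_j(t)\,s_j,\qquad s_j=\sum_{t'=0}^{T-1}g_j(t')^\top x(t'),\qquad 0\le t<T,
$$

with finitely many scalar *messages* $s_j$, together with pairwise disjoint *windows* $I_j\subset\{0,\dots,T-1\}$. Each window consists of $P$ consecutive times. We require that $g_j(t')=0$ unless $t'<\min I_j$, and that $d_j(t)=0$ unless $t>\max I_j$.

A link of width $P$ is also a link of any smaller width. Links with the same horizon are added by adding their inputs. A linear feedback law of horizon $T$ is said to *$\gamma$-contract* $\sigma$ if the closed-loop matrix $x(0)\mapsto x(T)$ has norm less than $\gamma^T$. This matrix is polynomial in $\sigma$, so the set of $\gamma$-contracted pairs is open.

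The point of the next lemma is the order of its quantifiers: $q$ does not depend on $P'$.

**Lemma 3.** Let $0<\mu<\gamma<1$, and let $\mathcal K$ be a nonempty compact set of $\mu$-stabilizable pairs. Suppose that there are an integer $r$ and a matrix $S\in\mathbb R^{nm\times n}$ such that

$$
\operatorname{rank}\Gamma=\operatorname{rank}\Gamma S\Gamma=r\quad\text{on }\mathcal K. \tag{5}
$$

Then for every $P\in\mathbb N$ there is $q\in\mathbb N$ with the following property. For every $P'\in\mathbb N$ there are a link $\mathcal L_0$ of width $P$ and links $\mathcal L_1,\dots,\mathcal L_q$ of width $P'$, all with the same horizon, such that each $\sigma\in\mathcal K$ is $\gamma$-contracted by $\mathcal L_0+\mathcal L_i$ for some $i\ge1$.

*Proof.* The idea is to close a loop whose trajectories, continued one step into the past, have zero plant state. Extrapolating the observed trajectory backward then reveals an input that would have created the present state. A shaped copy of that input cancels the state later.

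*Step 1: An invertible loop.* Put $N=nP+1$. For $\sigma\in\mathcal K$, let $\mathcal R=\operatorname{im}\Gamma$ be the reachable subspace and $\Pi$ the orthogonal projector onto it. Since the rank is constant, $\Pi$ is continuous on $\mathcal K$. Define

$$
W=\Gamma S,\qquad M=\begin{bmatrix}A^N&W\\ I&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\ I\end{bmatrix}.
$$

By (5), $W$ maps $\mathcal R$ bijectively onto itself. By compactness, the inverse of this restriction is bounded uniformly on $\mathcal K$. It follows that $M$ maps $\mathcal R\times\mathcal R$ bijectively onto itself.

Let $\chi_\sigma$ be the characteristic polynomial of this restriction of $M$, scaled so that $\chi_\sigma(0)=1$. It has degree $2r$ and depends continuously on $\sigma$. For $\hat\sigma,\sigma\in\mathcal K$, put

$$
\delta(\hat\sigma,\sigma)=\|\chi_{\hat\sigma}(M)\operatorname{diag}(\Pi,\Pi)\|,
$$

where $M$ and $\Pi$ belong to $\sigma$. The function $\delta$ is continuous, and $\delta(\sigma,\sigma)=0$ by the Cayley–Hamilton theorem.

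*Step 2: The links.* Let $L,k\in\mathbb N$, to be chosen in Step 4. Put

$$
\nu=2nk,\qquad t_j=Lk+jN,\qquad T=t_{3\nu}=(L+6nN)k .
$$

The input is zero before $t_0$. *Block $j$* consists of the times $t_j\le t<t_{j+1}$, and we write $x_j=x(t_j)$ for $j\geq0$. To *apply* $\omega\in\mathbb R^n$ in block $j$ means to set

$$
\big(u(t_{j+1}-1),\dots,u(t_{j+1}-n)\big)=S\omega
$$

and to use zero input in the rest of the block. This gives $x_{j+1}=A^Nx_j+W\omega$.

The link $\mathcal L_0$ applies $x_j$ in block $j+1$, for $0\le j\le3\nu-2$. Its messages are the entries of these vectors $x_j$. The $nP$ times strictly between $t_j$ and $t_{j+1}$ provide $n$ disjoint windows, so $\mathcal L_0$ has width $P$.

Next, fix $\hat\sigma\in\mathcal K$. Let $\pi=\chi_{\hat\sigma}^{\,k}$, which has degree at most $\nu$, and divide with remainder:

$$
\lambda^{3\nu}=e(\lambda)\pi(\lambda)+f(\lambda),\qquad \deg f<\deg\pi . \tag{6}
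$$

Denote the coefficients of these polynomials by $\pi_j,e_j,f_j$. The messages of the link $\mathcal L_{\hat\sigma}$ are the $n$ entries of

$$
\hat\zeta=-\sum_{j=2}^{\nu}\pi_j\,x_{j-2}.
$$

This link applies $-f_j\hat\zeta$ in block $3\nu-1-j$, for $0\le j<\nu$. It reads states only before $t_\nu$ and acts only from $t_{2\nu}$ on. Since $t_{2\nu}-t_\nu=2nkN$, it has width $2kN$.

*Step 3: Cancellation.* Connect $\mathcal L_0+\mathcal L_{\hat\sigma}$ to $\sigma\in\mathcal K$, and let $\Psi$ be the resulting matrix $x_0\mapsto x_{3\nu}$. We claim that

$$
\|\Psi\|\le\kappa^k,\qquad \|\Psi\Pi\|\le\kappa^k\,\delta(\hat\sigma,\sigma)^k, \tag{7}
$$

where $\kappa$ is independent of $\sigma,\hat\sigma,L$, and $k$.

We first bound the polynomials. In this step, "exponentially bounded" means at most $\kappa_0^k$ for a constant $\kappa_0$ with the same independence. Clearly $\|\pi\|_1\le\|\chi_{\hat\sigma}\|_1^k$ is exponentially bounded. By compactness there is $\varrho\ge1$ such that $|\chi_{\hat\sigma}(\lambda)|\ge1$ for all $|\lambda|\ge\varrho$ and all $\hat\sigma\in\mathcal K$. (For $r=0$ we have $\chi_{\hat\sigma}=1$.) The $e_j$ are Laurent coefficients of $\lambda^{3\nu}/\pi(\lambda)$ on $|\lambda|\ge\varrho$, so Cauchy's estimate gives $|e_j|\le\varrho^{3\nu}$. Hence $\|e\|_1$ and $\|f\|_1\le1+\|e\|_1\|\pi\|_1$ are exponentially bounded. All degrees are at most $6nk$, so $\|e(M)\|$ and $\|f(M)\|$ are exponentially bounded as well.

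Put $X_0=(x_0,0)$ and $X_j=(x_j,x_{j-1})$ for $j\geq1$. If $\mathcal L_{\hat\sigma}$ applies $\omega_j$ in block $j$, then $X_{j+1}=M(X_j+E\omega_j)$. Therefore

$$
X_j=M^jX_0\quad(j\le2\nu),\qquad X_{3\nu}=M^{3\nu}X_0-Mf(M)E\hat\zeta . \tag{8}
$$

This proves the first bound in (7).

Now let $x_0\in\mathcal R$, and let $\zeta\in\mathcal R$ solve $W\zeta=x_0$. Then $X_0=ME\zeta$. Consequently $E^\top M^jE\zeta$ equals $\zeta$ for $j=0$, equals $0$ for $j=1$, and equals $x_{j-2}$ for $2\le j\le\nu$. Since $\pi_0=1$, we obtain

$$
\zeta-\hat\zeta=E^\top\pi(M)E\zeta . \tag{9}
$$

Substituting (6) and (9) into (8) gives

$$
X_{3\nu}=M\big(M^{3\nu}E\zeta-f(M)E\hat\zeta\big)=M\big(e(M)+f(M)EE^\top\big)\,\pi(M)E\zeta . \tag{10}
$$

The vector $E\zeta$ lies in the $M$-invariant subspace $\mathcal R\times\mathcal R$. Hence $\|\pi(M)E\zeta\|\le\delta(\hat\sigma,\sigma)^k\|\zeta\|$. As $\|\zeta\|$ is at most a fixed multiple of $\|x_0\|$, the second bound in (7) follows.

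*Step 4: Choice of the constants.* Since $\mathcal R$ is $A$-invariant, $(I-\Pi)A^t=((I-\Pi)A)^t$ for $t\ge1$. The nonzero eigenvalues of $(I-\Pi)A$ are uncontrollable eigenvalues of $\sigma$. Thus (F2) gives $\|(I-\Pi)A^t\|\le c\mu^t$ on $\mathcal K$. Let $R\geq1$ bound $\|A\|$ on $\mathcal K$. The matrix $x(0)\mapsto x(T)$ is $\Psi A^{Lk}$, and by (7),

$$
\|\Psi A^{Lk}\|\le\|\Psi\Pi\|\,\|A^{Lk}\|+\|\Psi\|\,\|(I-\Pi)A^{Lk}\|
\le\big(\kappa R^L\delta(\hat\sigma,\sigma)\big)^k+c\,(\kappa\mu^L)^k . \tag{11}
$$

Make the following choices, in this order.

1. Choose $L$ with $\kappa\mu^L<\gamma^{L+6nN}$. This is possible because $\mu<\gamma$.
2. Choose $\delta_0>0$ with $\kappa R^L\delta_0<\gamma^{L+6nN}$.
3. By compactness, choose $\sigma_1,\dots,\sigma_q\in\mathcal K$ such that every $\sigma\in\mathcal K$ satisfies $\delta(\sigma_i,\sigma)<\delta_0$ for some $i$.

None of these choices involves $k$. Given $P'$, take $k$ so large that $2kN\ge P'$ and

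$$
(\kappa R^L\delta_0)^k+c(\kappa\mu^L)^k<\gamma^{(L+6nN)k}=\gamma^T .
$$

By (11), the links $\mathcal L_0$ and $\mathcal L_i=\mathcal L_{\sigma_i}$ have the required properties. ∎

In a general compact set the rank of $\Gamma$ may vary, and stable modes may be arbitrarily weakly controllable. We deal with this by treating the least controllable systems first.

**Proposition 4.** Let $0<\mu<\gamma<1$, let $\mathcal S$ be a compact set of $\mu$-stabilizable pairs, and let $P_1,P_2,\dots$ be any positive integers. Then there is a finite list of links $\mathcal L_1,\dots,\mathcal L_\Lambda$ with the following properties.

- (a) The link $\mathcal L_l$ has width $P_l$.
- (b) The list is divided into groups of consecutive links, and the links in a group have the same horizon. We call the first link of a group *shared* and the others *private*.
- (c) Every $\sigma\in\mathcal S$ is $\gamma$-contracted by the sum of some private link and the shared link of its group.

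*Proof.* The sets $\mathcal S_r=\{\sigma\in\mathcal S:\operatorname{rank}\Gamma\le r\}$ are compact, with $\mathcal S_{-1}=\emptyset$ and $\mathcal S_n=\mathcal S$. Start from the empty list. Suppose that the current list satisfies (a) and (b), and satisfies (c) on $\mathcal S_{r-1}$.

The set $\mathcal O$ of all pairs for which (c) holds is open. Hence $\mathcal S_r\setminus\mathcal O$ is compact, and $\Gamma$ has rank exactly $r$ on it. For a point $\sigma_0$ of this set, take $S=\Gamma(\sigma_0)^\top$. Then $\Gamma S\Gamma$ has rank $r$ at $\sigma_0$, and thus at all nearby points of $\mathcal S_r\setminus\mathcal O$. So $\mathcal S_r\setminus\mathcal O$ is a finite union of compact sets that satisfy (5).

Treat these sets one after another. If the list currently has $l$ links, apply Lemma 3 with $P=P_{l+1}$ to obtain $q$. Then take $P'=\max\{P_{l+2},\dots,P_{l+q+1}\}$, and append the resulting $q+1$ links as a new group. After finitely many groups, (c) holds on $\mathcal S_r$. Induction on $r$ completes the proof. ∎

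## V. Feedback with One Rectifier

The following theorem answers Problem 1. Theorem 10 below shows that "one" cannot be replaced by "zero".

**Theorem 5.** Let $\Sigma_{\rm pk}$ be compact and let $\alpha\in(0,1]$. The following are equivalent.

- (a) $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$.
- (b) For some $h$, the set $\Sigma_{\rm pk}$ enables robust $\alpha$-exponential stabilization with $h$ rectifiers.
- (c) For every $\tau\in\mathbb N$, it does so with *one* rectifier, by a controller (3) in which $J_t=0$ unless $\tau$ divides $t$.

The proof comes at the end of this section. It is convenient to build the controller first without a bound on its memory.

A *program* is a feedback law that calls one scalar rectifier at a preassigned set of times, at most once at each time. At time $t$, the input $u(t)$ and the argument of the rectifier are linear functions of the measurements and rectifier outputs from times before $t$. These linear functions may depend on $t$. A program is *$\tau$-sparse* if all its calls occur at multiples of $\tau$. The next lemma is proved in Appendix A.

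**Lemma 6.** Let $\eta\in(0,1)$ and $T\in\mathbb N$. Suppose that, without disturbances, a program achieves $\|x(T)\|\le\eta^T\|x(0)\|$ for all $x(0)$ and all systems in a bounded set. Restarting the program every $T$ steps gives a controller (3) with $h\le1$ that satisfies (4) on this set, with the same $\eta$. If the program is $\tau$-sparse and $\tau$ divides $T$, then $J_t=0$ unless $\tau$ divides $t$.

We now merge the links of Proposition 4 into one program. For $0\le a\le b$, define

$$
\beta(s;a,b)=[s-a]_+-[s-b]_+-[-s-a]_++[-s-b]_+ .
$$

This is a dead zone followed by a saturation. It satisfies

$$
\beta=0\ \text{ if }|s|\le a,\qquad |\beta-s|\le a\ \text{ if }|s|\le b,\qquad |\beta|\le b\ \text{ always}. \tag{12}
$$

Each link will receive its own range of amplitudes. If the correct candidate is number $i$, then later links stay inside their dead zones. Earlier links, other than its shared link, saturate at a level that the correct candidate can absorb as a disturbance. No explicit decision is ever taken.

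**Theorem 7.** Let $\mathcal S$ be a compact set of $\alpha$-stabilizable pairs and let $\tau\in\mathbb N$. Suppose that the state is measured and there are no disturbances. Then there are a $\tau$-sparse program, $c\ge1$, and $\eta\in(0,\alpha)$ such that $\|x(t)\|\le c\eta^t\|x(0)\|$ for all $\sigma\in\mathcal S$, all $x(0)$, and all $t\geq0$.

*Proof.* By (F1), choose $0<\mu<\gamma<\eta<\alpha$ such that all pairs in $\mathcal S$ are $\mu$-stabilizable. Apply Proposition 4 with $P_l=2^{l+2}\tau$, and let $\bar T$ be the largest horizon in the list. For a private link $l$, put $l^*=l+1$. For a shared link $l$, let $l^*$ be one more than the largest index in its group. Let $\theta\ge1$ be a constant to be chosen below.

*The program.* Use zero input before time $t_*=(n+1)\tau$. Since $|s|=2[s]_+-s$, calls at the times $\tau,\dots,n\tau$ make

$$
\rho=\|x(0)\|_1
$$

available as a linear function of earlier data.

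From time $t_*$ on, run all links in parallel and add their inputs. Each link is restarted whenever its own horizon ends. We make one modification. If $s$ is a message of $\mathcal L_l$ whose window begins at time $t'$, then in forming the input we replace $s$ by

$$
\tilde s=\beta\big(s;\ \theta^{l}\rho\,\eta^{t'},\ \theta^{l^*}\rho\,\eta^{t'}\big). \tag{13}
$$

This takes four calls, whose arguments are linear in data from before $t'$. The window has length $4\cdot2^l\tau$, so it contains four odd multiples of $2^{l-1}\tau$. Make the calls at those times. Different links then use different times, and the windows of one link are disjoint. Moreover, $\tilde s$ is needed only after its window ends. We have therefore defined a $\tau$-sparse program.

*The estimate.* Fix $\sigma\in\mathcal S$. Let $\mathcal L_i$ be a private link, with shared link $\mathcal L_{i_0}$, such that $\mathcal L_{i_0}+\mathcal L_i$ $\gamma$-contracts $\sigma$. Write $u=u^\circ+\tilde u$, where $u^\circ$ is the input that the unmodified, periodically restarted law $\mathcal L_{i_0}+\mathcal L_i$ computes from the actual states. Below, $c_1,\dots,c_4$ are constants independent of $\theta$, $\sigma$, $i$, $x(0)$, and time.

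We claim that, for a suitable $\theta$, every message $s$ whose window begins at a time $t'$ satisfies

$$
|s|\le\theta^{i+1}\rho\,\eta^{t'}. \tag{14}
$$

We use strong induction on $t'$. Consider a message $s$ of $\mathcal L_l$ whose window begins at $t''<t'$, so that (14) holds for it. By (12) and (13), there are three cases.

- If $l>i$, then $\tilde s=0$.
- If $l\in\{i_0,i\}$, then $l\le i<l^*$, and so $|\tilde s-s|\le\theta^i\rho\,\eta^{t''}$.
- For every other $l$ we have $l^*\le i$, and so $|\tilde s|\le\theta^i\rho\,\eta^{t''}$.

The input at a time $t<t'$ involves a bounded number of messages, with bounded coefficients, and their windows begin between $t-\bar T$ and $t$. Hence

$$
\|B\tilde u(t)\|\le c_1\theta^i\rho\,\eta^t\qquad(t<t').
$$

Apply Lemma 6 from time $t_*$ to the linear law $\mathcal L_{i_0}+\mathcal L_i$, on the part of $\mathcal S$ that it $\gamma$-contracts, with the disturbance $w=B\tilde u$. Since $\gamma<\eta$, for $t_*\le t\le t'$ we get

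$$
\|x(t)\|\le c_2\gamma^{t-t_*}\|x(t_*)\|+c_1c_2\,\theta^i\rho\sum_{j=t_*}^{t-1}\gamma^{t-1-j}\eta^j\le c_3\theta^i\rho\,\eta^t . \tag{15}
$$

A message whose window begins at $t'$ reads only states from the times between $\max\{t_*,t'-\bar T\}$ and $t'$. It is therefore bounded by $c_4\theta^i\rho\,\eta^{t'}$. The choice $\theta=\max\{1,c_4\}$ closes the induction.

Thus (15) holds for all $t\ge t_*$. Since $i\le\Lambda$ and $\rho\le\sqrt n\,\|x(0)\|$, and since the input is zero before $t_*$, the theorem follows. ∎

For output feedback we use, as is customary in adaptive control, the vector

$$
\phi(t)=\big(y(t-1),\dots,y(t-n),u(t-1),\dots,u(t-n)\big),\qquad t\ge n .
$$

The following lemma is proved in Appendix B.

**Lemma 8.** Let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ be compact. There are a compact set $\mathcal S$ of $\alpha$-stabilizable pairs, $c\ge1$, and $\mu\in(0,\alpha)$ with the following property. For each system in $\Sigma_{\rm pk}$ there is $(\mathcal A,\mathcal B)\in\mathcal S$ such that all its disturbance-free trajectories satisfy $\phi(t+1)=\mathcal A\phi(t)+\mathcal Bu(t)$ for $t\ge n$, and

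$$
\|x(t)\|\le c\mu^t\|x(0)\|+c\sum_{j=0}^{t-1}\mu^{t-1-j}\|(u(j),y(j))\|\qquad(t\ge0). \tag{16}
$$

*Proof of Theorem 5.* The implication (c)⇒(b) is immediate.

(b)⇒(a). Set $w=v=0$ and let $|\lambda|\ge\alpha$. Suppose that $\omega\neq0$ satisfies $\omega^*A=\lambda\omega^*$ and $\omega^*B=0$. Then $\omega^*x(t)=\lambda^t\omega^*x(0)$, which contradicts (4). Next suppose that $\omega\ne0$ satisfies $A\omega=\lambda\omega$ and $C\omega=0$. Start from $z(0)=0$, with $x(0)$ the real or imaginary part of $\omega$. Then $y$, $z$, and $u$ stay zero, so (4) gives $\|A^t\omega\|=O(\eta^t)$. This is again a contradiction.

(a)⇒(c). Take $\mathcal S$ from Lemma 8. Use zero input before time $n\tau$, and from then on apply the program of Theorem 7 to the state $\phi$. Since $\phi$ consists of earlier outputs and inputs, this is a $\tau$-sparse program for the measurement $y$.

We have $\|\phi(n\tau)\|\le c_1\|x(0)\|$, and $\phi(t+1)$ contains $u(t)$ and $y(t)$. Theorem 7 and (16) therefore give

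$$
\|x(t)\|\le c_2\eta_1^t\|x(0)\|
$$

uniformly on $\Sigma_{\rm pk}$, for some $\eta_1<\alpha$. Choose $\eta\in(\eta_1,\alpha)$ and a multiple $T$ of $\tau$ with $c_2\eta_1^T\le\eta^T$. Lemma 6 now yields the controller. ∎

**Remark 9.** The plants need not have the same order, because a realization can be padded with decoupled modes at zero. Theorem 5 thus covers finite unions of compact families of different orders, including plants with an unknown, constant, bounded delay.

## VI. Fundamental Limitations

In this section $w=v=0$. Two of the results use the scalar family

$$
\Sigma_R=\{(a,1,1):\ |a|\le R\},
$$

which is contained in $\Sigma_{\rm stab}(\alpha)$ for every $\alpha\in(0,1]$.

### A. Differentiable feedback

The first result adapts the classical polynomial lower bound for linear iterative methods. It covers all linear time-varying laws, with arbitrary memory.

**Theorem 10.** Let $u(t)=g_t(x(0),\dots,x(t))$, where each $g_t$ vanishes at the origin and is differentiable there. Suppose that $|x(t)|\le c\eta^t|x(0)|$ for all systems in $\Sigma_R$, all $t$, and all sufficiently small $x(0)$. Then $\eta\ge R/2$. In particular, $\Sigma_2$ does not enable robust $1$-exponential stabilization with zero rectifiers.

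*Proof.* Let $Q_t(a)$ be the derivative of $x(t)$ with respect to $x(0)$ at $x(0)=0$. By the chain rule, $Q_{t+1}$ is $aQ_t$ plus a linear combination of $Q_0,\dots,Q_t$ whose coefficients do not depend on $a$. Hence $Q_t$ is monic of degree $t$. It is bounded by $c\eta^t$ on $[-R,R]$, so (1) gives $2R\le4\eta\,(c/2)^{1/t}$. Let $t\to\infty$. ∎

The essential feature of the rectifier is therefore its corner. The next result, proved in Appendix C, makes this precise.

**Corollary 11.** Let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(0)=0$ and have finite one-sided derivatives $\varphi_+,\varphi_-$ at zero. Consider controllers (3) with $[\,\cdot\,]_+$ replaced by $\varphi$.

- (a) Suppose that $\varphi_+\ne\varphi_-$. For every compact $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ and every $D>0$, there are such a controller with $h=1$, $c\geq1$, and $\eta<\alpha$ for which $\|\xi(t)\|\le c\eta^t\|\xi(0)\|$ on $\Sigma_{\rm pk}$ whenever $\|\xi(0)\|\le D$.
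- (b) Suppose that $\varphi_+=\varphi_-$. Then this conclusion fails for $\Sigma_2$ and $\alpha=1$, for every $h$ and every $D>0$.

### B. Time-invariant rectifier networks

A time-invariant controller (3) is continuous and positively homogeneous of degree one. The next theorem shows that periodicity cannot be dropped from Theorem 5, however large $h$ is. It uses the two-element set from [1] and replaces the determinant argument given there by a standard degree argument [17].

**Theorem 12.** Let $z(t+1)=f(x(t),z(t))$ and $u(t)=g(x(t),z(t))$, with $f$ and $g$ continuous and positively homogeneous of degree one. This law cannot make the closed-loop origin stable for both systems $x(t+1)=2x(t)\pm u(t)$.

*Proof.* Suppose that it does, and let $\Phi_\pm=(2x\pm g,\ f)$ be the closed-loop maps. If $\Phi_\pm(\xi)=\lambda\xi$ with $\xi\ne0$ and $\lambda\ge2$, homogeneity gives unbounded trajectories from arbitrarily small initial states. Thus $2\xi-s\Phi_\pm(\xi)\neq0$ on the unit sphere for all $s\in[0,1]$.

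It follows that both maps $\xi\mapsto2\xi-\Phi_\pm(\xi)$ have Brouwer degree $1$ on the unit ball. These maps equal $(\mp g,\ 2z-f)$. They differ by a reflection, so their degrees have opposite signs. This is a contradiction. ∎

### C. Transients

**Theorem 13.** Connect any controller (3) with $h$ rectifiers to the systems in $\Sigma_R$, with $x(0)=1$ and $z(0)=0$. Then, for every $t\ge1$,

$$
\max_{|a|\le R}|x(t)|\ \ge\ 2\left(\frac{R}{2^{ht+1}}\right)^{t}.
$$

In particular, if $h\ge1$ and $R\ge2$, the constant in (4) satisfies

$$
c\ge(R/2)^{\frac12\lfloor\log_2(R/2)/(2h)\rfloor}.
$$

*Proof.* During the first $t$ steps the rectifiers have at most $2^{ht}$ on–off patterns. For a fixed pattern the controller is linear, so $x(t)$ is a monic polynomial of degree $t$ in $a$. Let $c_t$ be the maximum in the statement. Then $[-R,R]$ is covered by at most $2^{ht}$ sets of the form $\{|Q|\le c_t\}$ with $Q$ monic of degree $t$. By (1),

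$$
2R\le2^{ht}\cdot4\,(c_t/2)^{1/t},
$$

which is the first claim. For the second, take $t=\lfloor\log_2(R/2)/(2h)\rfloor$. Then $2^{ht}\le(R/2)^{1/2}$, and $c\ge c_t$. If $t=0$, the claim is just $c\ge1$. ∎

For comparison, a controller that may divide can take $u(0)=0$ and $u(1)=-x(1)^2/x(0)$, and its peak is at most $R$. A fixed number of rectifiers therefore restricts the transient, although it does not restrict stabilizability or the decay rate.

## VII. Example

We illustrate the backward extrapolation of Lemma 3 on the plant $x(t+1)=ax(t)+bu(t)$, where $a$ and $b\ne0$ are unknown. To keep the formulas short, we ignore the windows and take $N=S=1$. The shared link is $u_0=0$ and $u_j=x_{j-1}$ for $j\geq1$. Thus

$$
x_1=ax_0,\qquad x_2=(a^2+b)x_0,\qquad \zeta=x_0/b .
$$

For a nominal plant $\hat\sigma=(\hat a,\hat b)$ we have $\chi_{\hat\sigma}(\lambda)=1+(\hat a\lambda-\lambda^2)/\hat b$. With $k=1$, the private message is the nominal estimate $\hat\zeta=x_0/\hat b$. With $k=2$, it is

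$$
\hat\zeta=\frac{(2\hat b-\hat a^2)x_0+2\hat a\,x_1-x_2}{\hat b^2},
\qquad\text{and}\qquad
\zeta-\hat\zeta=\left((a-\hat a)^2+\frac{(b-\hat b)^2}{b}\right)\frac{x_0}{\hat b^2}.
$$

A fixed linear combination of three measurements thus divides by the unknown $b$, up to an error of second order in both parameters. By (9), each further order costs two more measurements. Near the nominal plant, the accuracy therefore improves faster than the unstable loop grows. This is why the private links can wait arbitrarily long for the rectifier.

## VIII. Conclusion

For compact sets of stabilizable and detectable discrete-time plants with constant parameters, one scalar rectifier added to a linear periodic controller suffices for robust exponential stabilization, and some sets need it. The rectifier can be used arbitrarily rarely. The closed loop has finite noise gain and attains every worst-case decay rate allowed by stabilizability and detectability.

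Our construction makes no attempt to keep the order, the period, or the gain small, and Theorem 13 shows that part of this cost is unavoidable. The exact trade-off between the number of rectifiers and the achievable gain remains open.

## Appendix

### A. Proof of Lemma 6

Let $z$ have one slot for each measurement and each rectifier output of a period. At each time of the period except the last, the controller keeps the slots already filled in this period, fills the current ones, and sets the rest to zero. At the last time it sets all slots to zero. The input and the argument of the rectifier are linear in the slots already filled. This is a controller of the form (3), with $J_t=0$ at times without a call. It satisfies $z(jT)=0$ for $j\ge1$, and $z(0)$ does not affect any later state.

The one-step closed-loop map vanishes at zero. It is Lipschitz in $(\xi,w,v)$, uniformly in time and over the bounded set of systems. Comparing one period with the disturbance-free trajectory from the same state gives

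$$
\|x((j+1)T)\|\le\eta^T\|x(jT)\|+c_1\sum_{t=jT}^{(j+1)T-1}\|(w(t),v(t))\| .
$$

Iteration yields (4) at the multiples of $T$. The Lipschitz bound extends it to the times in between, with a larger constant. ∎

### B. Proof of Lemma 8

By detectability and compactness, $\Sigma_{\rm pk}$ is a finite union of compact sets, on each of which one matrix $L$ makes the spectral radius of $A_L=A-LC$ less than $\alpha$. It suffices to treat one such set. Every trajectory satisfies

$$
x(t+1)=A_Lx(t)+Bu(t)+Ly(t), \tag{17}
$$

so (16) follows from (F2).

Put $\chi(\lambda)=\det(\lambda I-A_L)$ and $\mathcal N(\lambda)=C\operatorname{adj}(\lambda I-A_L)$. Let $\mathsf q$ be the forward shift. Applying $\mathcal N(\mathsf q)$ to (17) gives

$$
\chi(\mathsf q)\,y=\mathcal N(\mathsf q)(Bu+Ly).
$$

Since $\chi$ is monic of degree $n$ and $\deg\mathcal N<n$, this expresses $y(t)$ as a linear function of $\phi(t)$ for $t\ge n$. Together with the shifts of the other entries, it defines a pair $(\mathcal A,\mathcal B)$. This pair depends continuously on $(A,B,C)$, so it ranges over a compact set.

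It remains to check $\alpha$-stabilizability. Let $|\lambda|\ge\alpha$. Since $\lambda\ne0$, the shift structure puts the complex solutions of $\lambda\phi=\mathcal A\phi+\mathcal Bu$ in linear bijection with the pairs $(y,u)$ that satisfy

$$
\chi(\lambda)y=\mathcal N(\lambda)(Bu+Ly).
$$

With $x=(\lambda I-A_L)^{-1}(Bu+Ly)$, this equation reads $y=Cx$. These pairs are therefore in linear bijection with the solutions $(x,u)$ of $(\lambda I-A)x=Bu$. The latter form a space of dimension $m$, because $(A,B)$ is $\alpha$-stabilizable. Hence $[\lambda I-\mathcal A\ \ \mathcal B]$ has full row rank. ∎

### C. Proof of Corollary 11

(a) For $\varepsilon>0$, put

$$
\psi_\varepsilon(s)=\frac{\varphi(\varepsilon s)/\varepsilon-\varphi_-s}{\varphi_+-\varphi_-}.
$$

As $\varepsilon\to0$, the ratio $|\psi_\varepsilon(s)-[s]_+|/|s|$ tends to zero uniformly over $s\neq0$ in any bounded interval. Take the controller of Theorem 5(c), with constants $c_0$ and $\eta_0<\alpha$, and replace its rectifier by $\psi_\varepsilon$. After the linear term is absorbed into $F_t$ and the matrices $H_t,J_t$ are rescaled, this is a controller with one copy of $\varphi$.

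Choose $\eta\in(\eta_0,\alpha)$ and a multiple $T'$ of the period with $c_0\eta_0^{T'}<\eta^{T'}$. The original closed loop is globally Lipschitz. By induction over $T'$ steps, the original and modified trajectories from any $\xi(0)$ with $\|\xi(0)\|\le D$ differ by $o(1)\|\xi(0)\|$ as $\varepsilon\to0$, uniformly in $\xi(0)$ and on $\Sigma_{\rm pk}$.

For small $\varepsilon$, the modified loop thus satisfies $\|\xi(t)\|\le(c_0+1)\|\xi(0)\|$ for $t\le T'$, and $\|\xi(T')\|\le\eta^{T'}\|\xi(0)\|\le D$. Iterating proves (a).

(b) With $z(0)=0$, each input is a function of the past states that vanishes at the origin and is differentiable there. Theorem 10 with $R=2$ gives $\eta\ge1$. ∎
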